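# Incremental Aggregated Exponential Multiplier Methods with Nearly Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex programs in which $m$ blocks of variables are coupled by $r$ inequality constraints, and we decompose the exponential method of multipliers so that it works on one randomly chosen block at a time. The method has a constant penalty parameter and needs neither differentiability nor strong convexity. It reaches accuracy $\epsilon$ in every constraint after an expected number $\tilde O(m+m\sigma/\epsilon)$ of block minimizations. Here $\sigma$ bounds, for each constraint separately, the Euclidean norm of the $m$ contributions that the blocks make to it at an optimal solution. The number of constraints enters only through logarithms. We prove a lower bound that matches up to logarithmic factors.

Earlier bounds of order $1/\epsilon$ involve either a sum over all the constraints or the $\ell_1$ norm of the contributions. As a special case of our bound, mixed packing and covering linear programs with $N$ nonzero entries can be solved in $\tilde O(N/\epsilon)$ operations, regardless of their width.

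With restarts, the method converges globally and linearly on polyhedral problems. We also prove global linear convergence of the entropy iterations of Bertsekas [Ber15] in the smooth case.

## 1. SEPARABLE PROBLEMS AND THE EXPONENTIAL METHOD OF MULTIPLIERS

We study the separable problem

$$\text{minimize }\ H(y)=\sum_{i=1}^m h_i(y^i)\quad\text{subject to }\ y^i\in Y_i,\ \ \sum_{i=1}^m g_{ji}(y^i)\le b_j,\ \ j=1,\dots,r. \tag{1.1}$$

The sets $Y_i\subset\mathbb R^{n_i}$ are nonempty, convex and compact, and $h_i,g_{ji}:\mathbb R^{n_i}\to\mathbb R$ are convex. We write $Y=Y_1\times\cdots\times Y_m$. Superscripts denote coordinates or blocks, subscripts on variables denote iterations, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. The notation $\tilde O$ hides logarithmic factors.

The exponential method of multipliers [KoB72], [TsB93] is attractive when $r$ is large. It is dual to a proximal algorithm with entropy regularization, and the entropy of a normalized multiplier vector is at most $\ln r$. However, its penalty terms couple all the blocks.

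Bertsekas [Ber15] proposed to minimize the exponential augmented Lagrangian over a single block, with the other blocks held at earlier values. He called this method IAALI and left its convergence open. He also noted that his constant stepsize analysis for equality constraints requires a differentiable and strongly concave dual function. This excludes polyhedral duals, which the alternating direction method of multipliers (ADMM) handles without difficulty. The direct exponential analog of ADMM [MXZ25] is now known to fail in general; see [BDR26].

We ask whether an incremental method can have both the general $1/k$ convergence rate of ADMM and the logarithmic dependence on $r$ of the exponential method. We show that it can, and that incrementalism brings a further gain.

*The Minimax Form and Optimal Allocations*

It is convenient to work with the problem

$$\text{minimize }\ J(y)=H(y)+\max_{j=1,\dots,r}\Big\{\sum_{i=1}^m g_{ji}(y^i)-b_j\Big\}\quad\text{subject to }\ y\in Y, \tag{1.2}$$

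whose optimal value we denote by $J^*$.

To reduce problem (1.1) to this form, suppose that it has optimal value $H^*$ and a Lagrange multiplier vector whose coordinates sum to at most $\Lambda>0$. Divide $H$ by $2\Lambda$ and append the constraint $0\le0$. If $v(y)\ge0$ is the largest constraint violation, then $H(y)\ge H^*-\Lambda v(y)$. Hence $J^*=H^*/(2\Lambda)$, and $J(y)-J^*\le\epsilon$ implies

$$v(y)\le2\epsilon,\qquad H(y)\le H^*+2\Lambda\epsilon.$$

An *allocation* is an $r\times m$ matrix $z=(z^{ji})$, whose entry $z^{ji}$ is the amount of resource $j$ assigned to block $i$. We denote its $j$th row by $z^j$ and set

$$R_j(z)=\sum_{i=1}^m z^{ji}-b_j,\qquad S_j(z)=\|z^j\|^2.$$

We call $(y^*,z^*)$ an *optimal pair* if $y^*\in Y$ and

$$g_{ji}(y^{*i})\le z^{*ji}\ \ \text{for all }i,j,\qquad H(y^*)+\max_jR_j(z^*)=J^*. \tag{1.3}$$

We assume that an allocation $\bar z$ and a scalar $\sigma>0$ are given such that some optimal pair satisfies

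$$\|z^{*j}-\bar z^j\|\le\sigma,\qquad j=1,\dots,r. \tag{1.4}$$

Often $\bar z=0$. Note that condition (1.4) concerns only one optimal pair, and places no bound on $g_{ji}$ elsewhere in $Y_i$.

*Upper and Lower Bounds*

The method is given in Section 2. It accesses the blocks through *block minimizations*, in which a function of the form

$$h_i(y^i)+\sum_{j=1}^r\theta_j\big(g_{ji}(y^i)\big) \tag{1.5}$$

is minimized over $Y_i$. In our method each $\theta_j$ is convex, nondecreasing and piecewise quadratic on a half-line, and is infinite beyond it.

> **Proposition 1.1:** Let condition (1.4) hold, and let $K$ be a positive integer. The method of Section 2 terminates with probability one, and its output $\bar y\in Y$ satisfies
> $$J(\bar y)-J^*\le\frac{(11\ln r+2)\,\sigma}{K}.$$
> The expected number of block minimizations is at most $41\,mK\ln^2(16mrK)$.

Thus accuracy $\epsilon$ is reached with $\tilde O(m+m\sigma/\epsilon)$ block minimizations. Only the amount of work is random; the error bound holds on every run.

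For the lower bound we use problems in which $|g_{ji}|\le1$ on $Y_i$. We allow arbitrary convex functions $\theta_j$ in Eq. (1.5), and say that a block minimization has *weight* at most $B$ if their Lipschitz constants on $[-1,1]$ sum to at most $B$. This covers Lagrangian, quadratic and exponential subproblems with bounded parameters.

> **Proposition 1.2:** Let $m$ be even, let $T$ be a positive integer, and let $B\ge1$. There is a finite family of polyhedral problems (1.2), with $r$ bounded by a polynomial in $m,T,B$, that has the following properties.
>
> (a) Its members differ only in the sets $Y_i$, and satisfy Eq. (1.4) with $\bar z=0$ and $\sigma=\sqrt2$.
>
> (b) Consider any randomized algorithm that learns about the sets $Y_i$ only through at most $mT/2$ block minimizations of weight at most $B$. On some member of the family, it fails with probability at least $1/2$ to return $y\in Y$ with $J(y)-J^*<1/(2T+2)$.

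On this family our method uses weight at most $34m$. Its complexity is therefore optimal up to logarithmic factors. The two propositions are proved in Sections 3 and 4.

*Comparison with ADMM and Price-Directive Methods*

The $1/k$ bounds for ADMM, for Bregman ADMM [WaB14], and for randomized methods that update a single block [CER18], [GXZ19] involve a Euclidean distance to the solution. For an allocation this distance is $(\sum_j\|z^{*j}-\bar z^j\|^2)^{1/2}$, which can be as large as $\sqrt r\,\sigma$.

Price-directive methods based on an exponential potential [GrK94], [MRV11] use only Lagrangian minimizations, but their complexity grows like $1/\epsilon^2$. The same is true of the recent incremental method of [DPO26]. One might try to smooth the dual function relative to the entropy and then accelerate, but smoothness of this kind does not by itself permit acceleration [AgO26].

*Comparison with Methods Based on Area Convexity*

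Sherman [She17] obtained a $1/k$ rate with logarithmic dependence on $r$ for bilinear problems over a box and a simplex; see also [JaT23]. His bound involves the largest $\ell_1$ norm of a row of the matrix.

The closest result to ours is due to Chen, Graur and Sidford [CGS25]. They combine Sherman's technique with single-block minimizations, for composite problems whose coupling term is the largest $\ell_1$ norm of a row of $z$. They need $m/\epsilon$ minimizations, up to subpolynomial factors, with $\epsilon$ measured relative to that norm. Proposition 1.1 replaces the $\ell_1$ norm by the Euclidean norm, which can be $\sqrt m$ times smaller. It also allows contributions of either sign, and has only logarithmic overhead.

Several ingredients of our method come from earlier work. Adding a price-weighted quadratic term to the entropy is Sherman's idea. Restricting the iterates to a set where this regularizer is well behaved is used in [CGS25]. Coordinate descent on a log-sum-exp function inside a proximal loop appears in [SiT18]. Our analysis of the incremental steps follows that of stochastic dual coordinate ascent [ShZ13], and our use of a delayed correction follows [Pop80], [MaT20].

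The new element is a regularizer built from the squared allocations of the individual blocks. It matches the curvature of the exponential penalty along each single block, and this is what produces the Euclidean norm in Eq. (1.4).

## 2. THE INCREMENTAL AGGREGATED METHOD

We replace $h_i$, $g_{ji}$ and $b_j$ by $h_i/\sigma$, $(g_{ji}-\bar z^{ji})/\sigma$ and $(b_j-\sum_i\bar z^{ji})/\sigma$. This divides $J$ by $\sigma$. In this section and the next we may thus assume that $\bar z=0$ and $\sigma=1$, so that

$$S_j(z^*)\le1,\qquad j=1,\dots,r. \tag{2.1}$$

Block $i$ is represented by $w^i=(y^i,z^{1i},\dots,z^{ri})$, which ranges over the compact convex set

$$W_i=\big\{w^i\mid y^i\in Y_i,\ \ g_{ji}(y^i)\le z^{ji},\ \ |z^{ji}|\le1,\ \ j=1,\dots,r\big\}.$$

The product $W$ of these sets contains $w^*=(y^*,z^*)$. The parameters are

$$\alpha=\frac1{11},\qquad M=16m,\qquad \gamma=2\ln(16mrK),\qquad s=\frac1{4\gamma+1}.$$

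Note that $\gamma>5$ and $s<1/21$.

*The Augmented Lagrangian*

To keep the rows of the allocation bounded, we use the penalty function

$$\Psi(z)=\frac M\gamma\ln\Big(1+\sum_{j=1}^r\exp\big(\gamma(S_j(z)-3/2)\big)\Big).$$

From its definition and Eq. (2.1),

$$\Psi(z)\ge\max\big\{0,\ M(S_j(z)-3/2)\big\}\ \ \text{for all }j,\qquad \Psi(z^*)\le\frac{Mr}{\gamma}e^{-\gamma/2}\le\frac1{5K}. \tag{2.2}$$

At the start of iteration $k$ we have multipliers $\mu_{k-1}$, prices $p_{k-1}$ in the unit simplex, and an allocation $z_{k-1}$. We define

$$E_j(z)=\mu_{k-1}^j\exp\Big(\alpha\big[R_j(z)+\tfrac\alpha2S_j(z)-\alpha S_j(z_{k-1})\big]\Big)$$

and the augmented Lagrangian

$$L_k(w)=H(y)+\frac1\alpha\ln\sum_{j=1}^rE_j(z)-\alpha\sum_{j=1}^rp_{k-1}^j(z_{k-1}^j)'z^j+\Psi(z). \tag{2.3}$$

Without $\Psi$ and the terms involving $S_j$ and $z_{k-1}$, this is the usual exponential augmented Lagrangian with normalized multipliers. The term $\frac\alpha2S_j(z)$ gives each block curvature proportional to the current price of resource $j$. The two terms involving $z_{k-1}$ center this regularization and compensate for the change in prices between iterations.

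*The Incremental Step*

At a given allocation $z$ we form the prices

$$p^j(z)=\frac{E_j(z)}{\sum_lE_l(z)},\qquad \lambda^j(z)=\frac{M\exp\big(\gamma(S_j(z)-3/2)\big)}{1+\sum_l\exp\big(\gamma(S_l(z)-3/2)\big)}.$$

They depend on the current blocks only through the aggregates $R_j(z)$ and $S_j(z)$. The subproblem of block $i$ is to minimize over $\hat w^i\in W_i$ the function

$$\phi_i(\hat w^i;z)=h_i(\hat y^i)+\sum_{j=1}^r\Big[\big(p^j(z)-\alpha p_{k-1}^jz_{k-1}^{ji}\big)\hat z^{ji}+\big(\tfrac\alpha2p^j(z)+\lambda^j(z)\big)(\hat z^{ji})^2\Big]. \tag{2.4}$$

After the variables $\hat z^{ji}$ are eliminated, this is a block minimization of the form (1.5). When $|g_{ji}|\le1$, its weight is at most $1+2\alpha+2M\le34m$. We define the gaps

$$\Gamma_i(w)=\phi_i(w^i;z)-\min_{\hat w^i\in W_i}\phi_i(\hat w^i;z),\qquad \Gamma(w)=\sum_{i=1}^m\Gamma_i(w).$$

> **Incremental Aggregated Exponential Multiplier Method**
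>
> Set $\mu_0^j=p_0^j=1/r$ and $z_0=0$. Initialize the working point $w=(y,z)$ by minimizing $h_i$ over $W_i$ for each $i$. For $k=1,\dots,K$, do the following.
>
> (1) Perform $\lceil m/s\rceil$ incremental steps. In each, draw $i$ uniformly and independently, find a minimizer $\hat w^i$ of the function (2.4) at the current $z$, and replace $w^i$ by $(1-s)w^i+s\hat w^i$.
>
> (2) Evaluate $\Gamma(w)$. If $\Gamma(w)>1/K^2$, return to (1).
>
> (3) Set $w_k=(y_k,z_k)=w$, $p_k=p(z_k)$, and
> $$\mu_k^j=\mu_{k-1}^j\exp\big(\alpha R_j(z_k)\big),\qquad j=1,\dots,r.$$
>
> Output $\bar y=(y_1+\cdots+y_K)/K$.

The prices change at every incremental step, while the multipliers receive the classical exponential update after a batch of steps. The incremental step may be replaced by exact minimization of $L_k$ over $W_i$, in the manner of IAALI, because the proof uses only the decrease that the step achieves. The sets $W_i$ may also be replaced by closed convex subsets that contain $w^{*i}$.

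## 3. PROOF OF PROPOSITION 1.1

Steps (a)-(c) bound the work per iteration, and use only the fact that $W$ is nonempty. Steps (d)-(g) bound the error. We denote $L_k^*=\min_WL_k$ and $\phi(\hat w;z)=\sum_i\phi_i(\hat w^i;z)$.

**(a)** We show that an incremental step on block $i$ produces a point $w^+$ with

$$L_k(w^+)\le L_k(w)-s\Gamma_i(w). \tag{3.1}$$

Let $e_j=\hat z^{ji}-z^{ji}$ and $c_j=(\hat z^{ji})^2-(z^{ji})^2$. The step changes $S_j$ by

$$u_j=sc_j-s(1-s)e_j^2,$$

and it changes $R_j+\frac\alpha2S_j$ by $v_j=se_j+\frac\alpha2u_j$. Since all entries lie in $[-1,1]$, we have

$$|u_j|\le2s|e_j|\le4s,\qquad |v_j|\le(1+\alpha)s|e_j|.$$

In particular, $\gamma|u_j|\le1$ and $\alpha|v_j|\le1$.

We use the inequalities $\ln t\le t-1$ and $e^t\le1+t+t^2$ for $|t|\le1$. The change in the logarithmic term of Eq. (2.3) is

$$\frac1\alpha\ln\sum_jp^j(z)e^{\alpha v_j}\le\sum_jp^j(z)(v_j+\alpha v_j^2).$$

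In the same way, the change in $\Psi$ is at most $\sum_j\lambda^j(z)(u_j+\gamma u_j^2)$. By the choice of $s$,

$$u_j+\gamma u_j^2\le sc_j-s(1-s-4\gamma s)e_j^2=sc_j,$$

$$v_j+\alpha v_j^2\le s\big(e_j+\tfrac\alpha2c_j\big)-\alpha s\Big(\frac{1-s}2-(1+\alpha)^2s\Big)e_j^2\le s\big(e_j+\tfrac\alpha2c_j\big).$$

Adding the change in the linear term of Eq. (2.3), and using the convexity of $h_i$, we obtain

$$L_k(w^+)-L_k(w)\le s\big(\phi_i(\hat w^i;z)-\phi_i(w^i;z)\big),$$

which is Eq. (3.1).

**(b)** We relate $\Gamma$ to the error in minimizing $L_k$:

$$L_k(w)-L_k^*\le\Gamma(w)\le\frac ms\big(L_k(w)-L_k^*\big). \tag{3.2}$$

The logarithmic term of $L_k$ is a convex function of the vector $R+\frac\alpha2S$, with gradient $p(z)$. Likewise $\Psi$ is a convex function of the vector $S$, with gradient $\lambda(z)$. Hence

$$L_k(\hat w)-L_k(w)\ge\phi(\hat w;z)-\phi(w;z)\ge-\Gamma(w),\qquad\hat w\in W,$$

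which gives the left inequality. The right one follows by averaging Eq. (3.1) over $i$ and using $L_k(w^+)\ge L_k^*$.

By Eqs. (3.1) and (3.2), each incremental step multiplies the expected value of $L_k(w)-L_k^*$ by at most $1-s/m$. Each execution of step (1) therefore multiplies it by at most $1/e$.

**(c)** We count the block minimizations. Over the cube $|z^{ji}|\le1$, the sum of the second and third terms of Eq. (2.3) varies by at most

$$2m+\tfrac\alpha2m+2\alpha m\le3m. \tag{3.3}$$

On the same cube $0\le\Psi\le M(m+1)$. Thus $L_k-H$ varies by at most $35m^2$ over $W$.

The initial working point minimizes $H$ over $W$. By Eq. (3.2), each $w_k$ satisfies $L_k(w_k)\le L_k^*+1$, so $H(y_k)\le\min_WH+35m^2+1$. It follows that every iteration starts with $L_k(w)-L_k^*\le71m^2$.

By step (b) and Markov's inequality, the probability that step (1) is executed more than $t$ times in a given iteration is at most $Ae^{-t}$, where

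$$A=71(4\gamma+1)m^3K^2.$$

The expected number of executions is therefore at most $\ln A+3$. Since $4\gamma+1\le24mrK$, we have $e^3A\le(16mrK)^4=e^{2\gamma}$, so this number is at most $2\gamma$.

Steps (1) and (2) together use $\lceil m/s\rceil+m\le5\gamma m$ block minimizations. The expected total is at most $m+10\gamma^2mK$, which gives the stated bound.

**(d)** We show that

$$S_j(z_k)\le2\qquad\text{for all }j,k. \tag{3.4}$$

By Eq. (1.3), we have $H(y^*)+\max_jR_j(z^*)=J^*\le H(y_k)+\max_jR_j(z_k)$. Hence $H(y^*)-H(y_k)\le2m$. Combining this with $L_k(w_k)\le L_k(w^*)+1$ and Eqs. (2.2) and (3.3), we get

$$\Psi(z_k)\le2m+3m+2\le M/2.$$

Equation (3.4) now follows from Eq. (2.2).

**(e)** We derive an inequality for the primal iterates. Define the vectors $a_k^j=p_k^jz_k^j\in\mathbb R^m$, so that $a_0^j=0$. We claim that

$$H(y_k)-H(y^*)+p_k'\big(R(z_k)-R(z^*)\big)\le\frac3{2K}+\alpha\sum_j(a_k^j-a_{k-1}^j)'(z^{*j}-z_k^j). \tag{3.5}$$

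Let $t=1/K$ and $\hat w=w_k+t(w^*-w_k)$. The stopping test gives $\phi(\hat w;z_k)-\phi(w_k;z_k)\ge-t^2$. We bound this difference from above, using convexity for $H$ and for the terms $\lambda^jS_j$, and expanding the terms $p_k^jS_j$ exactly. After division by $t$, this gives

$$\begin{aligned}-t\le{}&H(y^*)-H(y_k)+p_k'\big(R(z^*)-R(z_k)\big)+\alpha\sum_j(a_k^j-a_{k-1}^j)'(z^{*j}-z_k^j)\\&+\lambda(z_k)'\big(S(z^*)-S(z_k)\big)+\frac{\alpha t}2\sum_jp_k^j\|z^{*j}-z_k^j\|^2.\end{aligned}$$

The first term on the second line is at most $\Psi(z^*)-\Psi(z_k)\le t/5$. By Eqs. (2.1) and (3.4), the last term is at most $\alpha t(1+\sqrt2)^2/2<0.27t$. This proves Eq. (3.5).

We now sum over $k$. Denote

$$\Delta_k^j=S_j(z_k)-S_j(z_{k-1}),\qquad d_k^j=\|z_k^j-z_{k-1}^j\|,\qquad \Delta_0^j=0.$$

Summation by parts yields

$$\sum_{k=1}^K(a_k^j-a_{k-1}^j)'(z^{*j}-z_k^j)=(a_K^j)'(z^{*j}-z_K^j)+\frac12\sum_{k=1}^Kp_{k-1}^j\big(\Delta_k^j-(d_k^j)^2\big).$$

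The first term on the right is at most $\sqrt2\,p_K^j$. Therefore

$$\sum_{k=1}^K\Big[H(y_k)-H(y^*)+p_k'\big(R(z_k)-R(z^*)\big)\Big]\le\frac32+\sqrt2\,\alpha+\frac\alpha2\sum_{k,j}p_{k-1}^j\big(\Delta_k^j-(d_k^j)^2\big). \tag{3.6}$$

**(f)** We derive the corresponding inequality for the prices. By the definitions of $p_k$ and $\mu_k$,

$$\ln p_k^j-\ln p_{k-1}^j=\alpha R_j(z_k)+\alpha^2\big(\tfrac12\Delta_k^j-\Delta_{k-1}^j\big)+\text{a term independent of }j.$$

Let $D(p,q)=\sum_jp^j\ln(p^j/q^j)$ be the relative entropy, and let $D_k=D(p_k,p_{k-1})$. For any $p$ in the unit simplex, we multiply the preceding relation by $p^j-p_k^j$ and add over $j$ to obtain

$$(p-p_k)'R(z_k)=\frac{D(p,p_{k-1})-D(p,p_k)-D_k}\alpha-\alpha(p-p_k)'\big(\tfrac12\Delta_k-\Delta_{k-1}\big).$$

We sum over $k$, with the convention $p_{K+1}=p_K$. We have $D(p,p_0)\le\ln r$, and by Eq. (3.4),

$$-p'\sum_{k=1}^K\big(\tfrac12\Delta_k-\Delta_{k-1}\big)=p'\big(S(z_{K-1})-\tfrac12S(z_K)\big)\le2,$$

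$$\sum_{k=1}^Kp_k'\big(\tfrac12\Delta_k-\Delta_{k-1}\big)\le2+\sum_{k=1}^K\big(\tfrac12p_k-p_{k+1}\big)'\Delta_k.$$

Adding the result to Eq. (3.6), we find

$$\sum_{k=1}^K\Big[H(y_k)+p'R(z_k)-H(y^*)-p_k'R(z^*)\Big]\le\frac{\ln r}\alpha+\frac32+(4+\sqrt2)\alpha+\alpha\sum_{k,j}\eta_k^j-\frac1\alpha\sum_{k=1}^KD_k, \tag{3.7}$$

where

$$\eta_k^j=\Big(\frac{p_{k-1}^j+p_k^j}2-p_{k+1}^j\Big)\Delta_k^j-\frac12p_{k-1}^j(d_k^j)^2.$$

The coefficients of the three prices sum to zero, so the first term of $\eta_k^j$ is a product of two increments. This cancellation is the purpose of the terms involving $z_{k-1}$ in Eq. (2.3).

**(g)** We show that the last term of Eq. (3.7) absorbs the errors $\eta_k^j$. Let

$$q_k^j=\Big|\sqrt{p_k^j}-\sqrt{p_{k-1}^j}\Big|,$$

so that $q_{K+1}^j=0$. The inequality $-\ln t\ge1-t$, applied with $t=(p_{k-1}^j/p_k^j)^{1/2}$, gives $\sum_j(q_k^j)^2\le D_k$.

Fix $j$ and drop it from the notation. We have

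$$|p_k-p_{k-1}|\le2\sqrt{p_{k-1}}\,q_k+q_k^2,\qquad |p_{k+1}-p_{k-1}|\le2\sqrt{p_{k-1}}\,(q_k+q_{k+1})+(q_k+q_{k+1})^2.$$

Consequently

$$\Big|\frac{p_{k-1}+p_k}2-p_{k+1}\Big|\le\sqrt{p_{k-1}}\,(3q_k+2q_{k+1})+\tfrac12q_k^2+(q_k+q_{k+1})^2.$$

By Eq. (3.4), $|\Delta_k|\le2\sqrt2\,d_k$ and $|\Delta_k|\le2$. We apply the first bound to the first term on the right, and the second bound to the other two. Using also $2\sqrt2\,ab\le a^2/2+4b^2$, we obtain

$$\eta_k\le4(3q_k+2q_{k+1})^2+q_k^2+2(q_k+q_{k+1})^2\le65q_k^2+44q_{k+1}^2.$$

Hence $\sum_{k,j}\eta_k^j\le109\sum_kD_k$. Since $109\alpha<1/\alpha$, the right side of Eq. (3.7) is at most $11\ln r+2$.

Finally, $H(y^*)+p_k'R(z^*)\le J^*$ for every $k$, and by convexity

$$J(\bar y)\le\max_p\frac1K\sum_{k=1}^K\big[H(y_k)+p'R(z_k)\big],$$

where the maximum is over the unit simplex. Thus $J(\bar y)-J^*\le(11\ln r+2)/K$. Undoing the scaling by $\sigma$ completes the proof. **Q.E.D.**

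## 4. PROOF OF PROPOSITION 1.2

We use chains whose links alternate between two blocks, as in the lower bounds of Woodworth and Srebro [WoS16]. Here the chains are hidden by a random choice of constraints rather than by a rotation.

**(a)** We construct the family. Let

$$n=m/2,\qquad \ell=4T+3,\qquad \delta=\frac1{4(T+1)n\ell}.$$

Each $y^i$ lies in $\mathbb R^r$, the function $g_{ji}(y^i)$ is its $j$th coordinate, and $h_i(y^i)=\frac\delta2\|y^i\|_1$. We set $b_j=-1$ for $j\le n$, and $b_j=0$ otherwise.

Group the blocks into pairs $q=1,\dots,n$. Pair $q$ has a chain of indexes $j(q,0)=q,\ j(q,1),\dots,j(q,\ell)$. The $n\ell$ indexes $j(q,t)$ with $t\ge1$ are drawn uniformly without replacement from $\{n+1,\dots,r\}$.

Link $t$ of the pair is the vector with $+1$ in position $j(q,t)$, $-1$ in position $j(q,t-1)$, and zeros elsewhere. The set $Y_i$ of the first block consists of the combinations of the odd links with coefficients $x_t\in[0,1]$. The second block uses the even links in the same way.

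Links of the same block have disjoint supports. Thus each link costs $\delta x_t$, and a block minimization separates over the links. We let it return the smallest optimal coefficient of each link.

Each constraint involves at most two blocks, so Eq. (1.4) holds with $\bar z=0$ and $\sigma=\sqrt2$. The choice $x_t=1-t/(\ell+1)$ gives the value $1/(\ell+1)$ to every constraint of a chain. Therefore

$$J^*\le\frac1{\ell+1}+\delta n\ell=\frac1{2(T+1)}. \tag{4.1}$$

**(b)** We show that, with probability at least $1/2$, the links are discovered one at a time. Fix the random choices of the algorithm, and consider the following modified run. At the $t$th minimization on pair $q$, we disclose $j(q,t)$ if $t\le\ell$, and we answer using only links $1,\dots,t$. Given the past of this run, each undisclosed index is uniformly distributed over a set with at least $r-n(\ell+1)$ elements.

Call $j$ *heavy* in a block minimization if the Lipschitz constant of $\theta_j$ is at least $\delta/2$. Each minimization has at most $2B/\delta$ heavy indexes. We may also assume that the output has at most $m(\ell+1)$ nonzero coordinates, since otherwise it is not in $Y$.

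Call the run *bad* if some minimization has a heavy index that belongs to a chain and was undisclosed beforehand, or if some block of the output is nonzero at an undisclosed chain index. The probability of this is at most

$$\frac{n\ell\,\big(2nTB/\delta+m(\ell+1)\big)}{r-n(\ell+1)}.$$

This is at most $1/2$ for an $r$ that is polynomial in $m,T,B$.

If the run is not bad, it coincides with the true run. Indeed, at the $t$th minimization on a pair, every link beyond $t$ joins two indexes that are not heavy. Its cost $\delta$ then forces its coefficient to be zero.

**(c)** Suppose that the run is not bad and that its output $y$ lies in $Y$. Some pair $q$ has received at most $T$ minimizations, so $x_t=0$ for all $t>T$ in this pair. The constraint values at $j(q,0),\dots,j(q,T)$ then sum to 1, and $J(y)\ge1/(T+1)$. By Eq. (4.1), $J(y)-J^*\ge1/(2T+2)$.

Averaging over the random choices of the algorithm, we see that some member of the family causes failure with probability at least $1/2$. **Q.E.D.**

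## 5. SPECIAL CASES AND GLOBAL LINEAR CONVERGENCE

*Many Small Blocks and Resource Sharing*

If $|g_{ji}|\le G/m$ on $Y_i$, we may take $\bar z=0$ and $\sigma=G/\sqrt m$. Proposition 1.1 then gives $\tilde O(m+\sqrt m\,G/\epsilon)$ block minimizations. This has the same form as the optimal Euclidean bound for proximal methods [WoS16], but both $G$ and $\epsilon$ now refer to the maximum over the constraints.

In resource sharing we have $H=0$, $b=0$ and $g_{ji}\ge0$. If the problem is scaled so that $J^*\le1$, we may take $\sigma=1$, however large $g_{ji}$ is elsewhere. If in addition no block can use more than $\beta\le1$ of any resource, we may take $\sigma=\sqrt\beta$. The bound is then $\tilde O(m+m\sqrt\beta/\epsilon)$.

*Linear Programming*

In the next proposition, an operation is a comparison, an arithmetic operation, or an evaluation of $\exp$ or $\ln$ on real numbers. The matrices have no zero rows or columns, and $N$ is their total number of nonzero entries.

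> **Proposition 5.1:** (a) Let $P$ and $C$ be nonnegative matrices, and let $\epsilon\in(0,1)$. In an expected number $\tilde O(N/\epsilon)$ of operations, we can either find $x\ge0$ with
> $$Px\le(1+\epsilon)\mathbf 1,\qquad Cx\ge(1-\epsilon)\mathbf 1,$$
> or conclude correctly that the system $x\ge0$, $Px\le\mathbf 1$, $Cx\ge\mathbf 1$ has no solution. Here only the stacked matrix of $P$ and $C$ is required to have no zero columns.
>
> (b) Let $A$ be a matrix whose rows have Euclidean norm at most $\sigma$. The function $c'x+\max_j(Ax-b)^j$ can be minimized over $[-1,1]^m$ to within $\epsilon$ in an expected number $\tilde O(N+N\sigma/\epsilon)$ of operations.

**Proof:** (a) A variable whose column of $P$ is zero can be made large, and then removed together with the covering rows in which it appears. Each remaining variable $x^i$ is a block, with $Y_i=[0,1/\max_jP_{ji}]$ and $h_i=0$. A packing row has $g_{ji}=P_{ji}x^i$ and $b_j=1$. A covering row has $g_{ji}=-C_{ji}x^i$ and $b_j=-1$. We append the row $0\le0$, so that $J\ge0$.

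If $x^*$ solves the system, define

$$z^{*ji}=P_{ji}x^{*i}\ \ \text{for packing rows},\qquad z^{*ji}=-\frac{C_{ji}x^{*i}}{(Cx^*)^j}\ \ \text{for covering rows},$$

and let $z^*$ vanish on the appended row. This gives an optimal pair with $J^*=0$, and every row of $z^*$ has $\ell_1$ norm at most 1. So Eq. (1.4) holds with $\bar z=0$ and $\sigma=1$.

We run the method with $K=\lceil(11\ln r+2)/\epsilon\rceil$, and declare the system unsolvable if $J(\bar y)>\epsilon$. The bound on the work holds in either case, since $W$ contains the origin.

We may fix $z^{ji}=0$ wherever the matrix entry is zero. If column $i$ has $N_i$ nonzero entries, its subproblem is to minimize a convex piecewise quadratic function of one variable with $O(N_i)$ pieces. This takes $\tilde O(N_i)$ operations, by sorting the breakpoints. The aggregates $R_j$ and $S_j$ and the denominators of the prices are updated in $O(N_i)$ operations. Thus $m$ incremental steps cost $\tilde O(N)$ in expectation, as do steps (2) and (3) of the method.

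(b) Take $z^{*ji}=A_{ji}x^{*i}$ for an optimal $x^*$, and use the same implementation. **Q.E.D.**

Part (b) improves the bound of [She17], [JaT23], in which $\sigma$ is replaced by the largest $\ell_1$ norm of a row.

The bound of part (a) was known for pure packing and pure covering [AlO19], [WRM16]. For the mixed problem, the earlier bounds known to us are $\tilde O(N/\epsilon^2)$ [You14], a randomized bound with additional terms in $\epsilon^{-2}$ and $\epsilon^{-3}$ [ChQ18], and $\tilde O(\omega N/\epsilon)$, where $\omega$ is the largest number of nonzero entries in a row [BSW19].

*Linear Convergence for Polyhedral Problems*

Since $\bar z$ is arbitrary in Proposition 1.1, the standard restarting argument applies. Denote by $g(y)$ the allocation with entries $g_{ji}(y^i)$. Assume that there is $\kappa\ge1$ such that, for every $y\in Y$, some optimal pair satisfies

$$\max_j\|z^{*j}-g(y)^j\|\le\kappa\big(J(y)-J^*\big). \tag{5.1}$$

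Such a $\kappa$ exists whenever $h_i$, $g_{ji}$ and $Y_i$ are polyhedral. In that case Hoffman's error bound [Hof52] shows that the distance from $y$ to the solution set is at most a multiple of $J(y)-J^*$, and $g$ is Lipschitz continuous.

> **Proposition 5.2:** Let Eq. (5.1) hold, and let $\bar y_0\in Y$ and $\epsilon_0>0$ satisfy $J(\bar y_0)-J^*\le\epsilon_0$. Let $\bar y_{t+1}$ be the output of the method with
> $$\bar z=g(\bar y_t),\qquad\sigma=2^{-t}\kappa\epsilon_0,\qquad K=\lceil2\kappa(11\ln r+2)\rceil.$$
> Then $J(\bar y_t)-J^*\le2^{-t}\epsilon_0$ for all $t$. Each restart takes an expected number $\tilde O(m\kappa)$ of block minimizations, and this bound is independent of $t$.

**Proof:** If the inequality holds for $t$, then Eq. (5.1) implies Eq. (1.4). Proposition 1.1 then gives the inequality for $t+1$, and the bound on the work. **Q.E.D.**

No uniqueness or strict complementarity is needed here.

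*Linear Convergence of the Entropy Iterations*

We finally return to the smooth case of [Ber15], Section 4. The problem is to minimize $F=\sum_if_i$ over $x\ge0$, and the iteration is

$$\ln x_{k+1}^j=\ln x_k^j-\alpha\sum_{i=1}^m\frac{\partial f_i(\xi_{ik})}{\partial x^j}. \tag{5.2}$$

Each $\xi_{ik}$ is an iterate $x_l$ with $k-\tau\le l\le k$, except that one of them may equal $x_{k+1}$. This covers both the entropy gradient iteration and the entropy proximal iteration, which is the dual form of IAALI with exponential penalty.

Global linear convergence was left open in [Ber15]. The result of [ZDG21] assumes a growth condition and a triangle-type inequality for the Bregman distance on its whole domain, and the latter fails for the entropy. The following proof localizes their argument.

> **Proposition 5.3:** Let the $f_i$ be convex with Lipschitz continuous gradients, and let $F$ be strongly convex. Assume that its minimizer $x^*$ over $x\ge0$ satisfies $\partial F(x^*)/\partial x^j>0$ whenever $x^{*j}=0$. Then for every $x_0>0$ there is $\bar\alpha>0$ such that iteration (5.2) converges linearly to $x^*$ for all $\alpha\in(0,\bar\alpha]$.

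**Proof:** Let $D(x,y)=\sum_j\big(x^j\ln(x^j/y^j)-x^j+y^j\big)$ and $V_k=D(x^*,x_k)$. Let $d_k=\|x_{k+1}-x_k\|$, with $d_k=0$ for $k<0$.

The set $X=\{x\ge0\mid D(x^*,x)\le V_0\}$ is compact. On it, the coordinates with $x^{*j}>0$ are bounded away from zero, so their terms in $D(x^*,x)$ are at most a multiple of $(x^j-x^{*j})^2$. The other terms equal $x^j$. By strong convexity and strict complementarity, there is therefore $c>0$ with

$$F(x)-F(x^*)\ge c\,D(x^*,x),\qquad x\in X.$$

Let $\rho=\max_X\|x\|_\infty$ and $G=\sum_i\max_X\|\nabla f_i\|$, and let $L$ be the sum of the Lipschitz constants. Take $\alpha$ small enough that

$$\alpha G\le\tfrac12,\qquad 2\rho\alpha L(\tau+1)^2(1+\alpha c)^\tau\le1. \tag{5.3}$$

Suppose that $x_0,\dots,x_k\in X$. Multiply Eq. (5.2) by $x_{k+1}^j-x_k^j$ and add over $j$, using monotonicity for the gradient evaluated at $x_{k+1}$, if there is one. This gives $d_k^2/(\rho+d_k)\le\alpha Gd_k$. Hence $d_k\le\rho$, and $D(x_{k+1},x_k)\ge d_k^2/(4\rho)$.

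Next multiply Eq. (5.2) by $x_{k+1}^j-x^{*j}$, add over $j$, and use the inequalities

$$f_i(x_{k+1})-f_i(x^*)\le\nabla f_i(\xi_{ik})'(x_{k+1}-x^*)+\tfrac12L_i\|x_{k+1}-\xi_{ik}\|^2,$$

where $L_i$ is the Lipschitz constant of $\nabla f_i$. We obtain

$$V_{k+1}+\alpha\big(F(x_{k+1})-F(x^*)\big)\le V_k-\frac{d_k^2}{4\rho}+\frac{\alpha L(\tau+1)}2\sum_{l=k-\tau}^kd_l^2. \tag{5.4}$$

Summing over the iterations so far and using Eq. (5.3), we get $V_{k+1}\le V_0$. By induction, all iterates lie in $X$.

The left side of Eq. (5.4) is then at least $(1+\alpha c)V_{k+1}$. Multiplying by $(1+\alpha c)^k$, summing, and using Eq. (5.3) again, we obtain $V_k\le(1+\alpha c)^{-k}V_0$. The result follows from $\|x_k-x^*\|^2\le2\rho V_k$. **Q.E.D.**

## 6. CONCLUDING REMARKS

We have shown that the exponential method of multipliers can be decomposed by blocks, with a constant penalty parameter and a $1/k$ rate, on general separable convex programs. The resulting complexity is optimal up to logarithmic factors. It is governed by the largest Euclidean norm of a row of an optimal allocation.

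The method differs from IAALI in that it carries allocation variables, has correction terms, and updates the multipliers after batches of steps. For IAALI itself our only result is Proposition 5.3, which requires a smooth dual. Our method also needs an upper bound on $\sigma$, and on $\kappa$ when restarts are used, and we have assumed that the block minimizations are exact.

It would be useful to have a version that updates the multipliers at every step, since this might remove some of the logarithmic factors. Deterministic orders, communication delays and semidefinite coupling constraints are not covered by our analysis. The constants were chosen to simplify the proof, and we have not tested the method computationally.
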